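# The Price of an Unknown Horizon and of Unknown Edge Probabilities in Learning with Probabilistic Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic online learning with $K$ Gaussian actions, where playing $i$ reveals the reward of $j$ with probability $P_{ij}$, through one edge or through a cascade. We ask what a learner must know in advance to be instance-optimal uniformly over the graph and the horizon. We identify the optimal regret up to a factor $1+\epsilon$ and an additive constant. A learner attains it when told the horizon and each $P_{ij}$ up to any bounded factor. Without the horizon, the best possible ratio to the optimum is at most $e$, and it tends to $e$ as $K$ grows. Without the probabilities, the best ratio is $(1+o(1))\ln K$. This second loss persists even if, at time $t$, the learner knows every probability larger than a fixed negative power of $t$.

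## 1 Introduction

In stochastic online learning, a learner repeatedly selects an action and tries to earn as much as the best one. A feedback graph specifies which rewards it sees after each choice. Li, Chen, Wen and Leung (2020) let each edge be present with its own probability. In their one-step model the learner sees the out-neighbors of its action. In their cascade model it sees everything reachable from that action. For both models they give a linear program that bounds the coefficient of $\log T$ in the regret.

That program treats an action as free to observe whenever the best action reveals it with positive probability, however small. Its value is zero on every strongly connected cascade, including the cycle in their experiments. Yet cascades naturally produce tiny probabilities, and an observation rate of $p$ is of no use before time $1/p$. To capture this, a guarantee must be uniform in the small probabilities.

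We ask what such a guarantee requires the learner to know. Does it need the horizon? May it discard the probabilities below a vanishing threshold, as the cascade algorithm of Li et al. does?

Three actions already show that the horizon matters. Give them gaps $0,1,2$ and sure self-loops, and let $p_{32}=1$, $p_{12}=p$, $p_{13}=p^4$. Put $A=2\log(1/p)$. Our results give the following, up to $o(A)$ terms as $p\to0$.

- By time $1/p$, the learner must buy $A$ observations of action 2 and $A/4$ of action 3. The cheapest way uses both actions and costs $5A/4$.
- By time $1/p^4$, it must buy $A$ observations of each. The cheapest way uses only action 3 and costs $2A$.

A learner that plays action 2 a total of $yA$ times before time $1/p$ pays at least $(2-y)A$ and $(2+y)A$ at these two horizons. At one of them it loses a factor of at least $16/13$.

This paper has three contributions, each valid in both feedback models.

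1. We determine the optimal regret $V_T$ with its exact leading constant, uniformly over graphs and horizons. Shortest-path estimates of the probabilities suffice to attain it.
2. We show that an unknown horizon costs a factor $e$ in the worst case.
3. We show that unknown probabilities cost a factor $(1+o(1))\ln K$, and that revealing those above a polynomial threshold does not help.

The best achievable ratios to $V_T$ are as follows, with $o(1)$ referring to $K\to\infty$.

| Knowledge of $P$ | Horizon known | Horizon unknown |
|---|---|---|
| Exact, or up to a bounded factor | $1$ | $e-o(1)$ |
| Truncated at $t^{-\alpha}$, or none | $(1+o(1))\ln K$ | $(1+o(1))\ln K$ |

**Related work.** Graph feedback was introduced by Mannor and Shamir (2011). Buccapatnam et al. (2014) and Wu et al. (2015) describe stochastic regret by covering programs. Graves and Lai (1997) and Combes et al. (2017) obtain the optimal coefficient of $\log T$ for general structured problems. In those results the model is fixed as $T\to\infty$, and knowing the horizon gives no advantage. Marinov et al. (2022) show that finite-time and asymptotic optimality can disagree on deterministic graphs. Their concern is the dependence of the additive term on $K$ and the gaps, which we hold fixed. Esposito et al. (2022) treat unknown edge probabilities for adversarial minimax regret, up to logarithmic factors.

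The closest work is Degenne, Garcelon and Perchet (2018). They add free observations of rate $p$ to an ordinary bandit and show that $\log T$ is replaced by $\log(1/p)$, up to constant factors and $\log\log$ terms. We use their idea of changing measure at intermediate times and exploiting the monotonicity of play counts. In their passive model each action must pay for its own observations, so the conflict in our example cannot arise.

The two ratios come from competitive analysis. The constant $e$ is the randomized ratio of online bidding, and our weights in Theorem 5 adapt the dual solution of Chrobak et al. (2008). The logarithm, the nested-set adversary and the multiplicative update come from online covering (Alon et al. 2009; Buchbinder and Naor 2009). Our contribution is to show that these two problems govern instance-dependent regret, with matching leading constants.

## 2 Settings

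There are $K\ge2$ actions and a directed graph $G$ with edge probabilities $p_{ij}$. In round $t$ the learner plays $i_t$. Each edge is independently live with its probability, and independent rewards $r_t(j)\sim\mathcal N(\theta_j,1)$ are drawn.

**One-step triggering.** The learner sees $(j,r_t(j))$ when the edge $(i_t,j)$ is live.

**Cascade triggering.** It sees $(j,r_t(j))$ when a nonempty live path leads from $i_t$ to $j$.

In either case, $P_{ij}$ is the probability that playing $i$ reveals $j$. Self-loops are not required.

**Assumption 1 (observability).** For some $q>0$, unknown to the learner, $q_j:=\max_iP_{ij}\ge q$ for every $j$. We write $\mathcal G_q$ for the class of such graphs.

Let $\Delta_i=\max_j\theta_j-\theta_i$, and let $N_i(t)$ count the plays of $i$. The regret is $R_\theta(t;G)=\langle\Delta,\mathbb EN(t)\rangle$. Unless stated otherwise, the best action is unique and labeled 1, and $\Delta_{\min}$ is the least positive gap. Let $\mathbf 1$ be the all-ones vector, $\mathbf u=\mathbf 1-\mathbf e_1$, and $|x|=\sum_ix_i$. Logarithms are natural, and $H_n$ is the harmonic number.

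The letter $C$ denotes constants that may depend on $K,\theta,q,\epsilon$, the algorithm and the factor $\Lambda$ below. **They never depend on $G\in\mathcal G_q$ or on $T$.**

**Prior knowledge.** An algorithm is *anytime* if it is not told $T$. We consider three levels of knowledge of the graph.

- *Relative:* it is given $\Lambda\ge1$ and a matrix $B$ with $B\le P\le\Lambda B$. Exact knowledge is the case $\Lambda=1$.
- *Truncated:* for a fixed $\alpha>0$, it is given the edge set and, in round $t$, the matrix $P$ with all entries at most $t^{-\alpha}$ replaced by zero.
- *None.*

**The benchmark.** For $w\in\mathbb R_+^K$ define
$$Z_\theta(w)=\min_{j\ne1}\min_{z\in\mathbb R}\frac{w_1(\theta_1-z)^2+w_j(z-\theta_j)^2}{2}=\min_{j\ne1}\frac{\Delta_j^2}{2}\,\frac{w_1w_j}{w_1+w_j},$$
with $0/0=0$. If the best action is not unique, put $Z_\theta=0$. Let $F(x)=Z_\theta(P^\top x)$. This function is nondecreasing, concave and positively homogeneous, hence superadditive. It also satisfies
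$$F(x)\le\tfrac12\Delta_j^2(P^\top x)_j\qquad(j\neq1).\tag{1}$$
Put $\kappa=\min\{1,F(\mathbf 1)\}$, so that $\kappa\ge\min\{1,q\Delta_{\min}^2/4\}$. Define
$$\mathcal C_T=\{c\ge0:\ c_1=0,\ \ F(c+t\mathbf e_1)\ge\log(\kappa t)\text{ for all real }t\in(0,T]\},\qquad V_T=\min_{c\in\mathcal C_T}\langle\Delta,c\rangle .$$
The constraint says that the paid plays $c$, together with $t$ free plays of the best action, give enough evidence for time $t$. It is vacuous for $t\le1$. The sets $\mathcal C_T$ are closed, convex and decreasing in $T$. They are preserved by increasing any $c_i$ with $i\ne1$.

An algorithm is *uniformly consistent* if, for all $\lambda\in\mathbb R^K$ (ties allowed) and all $q,\delta>0$, the ratio $R_\lambda(t;G)/t^\delta$ is bounded over $G\in\mathcal G_q$, all $t\le T$ and all admissible inputs. It is **$\rho$-optimal** if, in addition, for all $\theta,q,\epsilon$,
$$R_\theta(T;G)\le(\rho+\epsilon)V_T+C\qquad\text{for all }G\in\mathcal G_q\text{ and }T\ge1 .$$

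## 3 Lower Bounds

### 3.1 Lower Bound for a Fully Informed Learner

The following lemma repairs vectors that are nearly feasible.

**Lemma 1.** Let $c\ge0$ with $c_1=0$, and let $s,b\ge0$. Suppose $F(c+s\mathbf 1+t\mathbf e_1)\ge\log t-b$ for all $t\in[1,T]$. Then $c+s'\mathbf u\in\mathcal C_T$, where $s'=s+(b+1)/\kappa$.

**Proof.** Let $x=c+s'\mathbf u+t\mathbf e_1$. If $t\le2s'$, then $x\ge(t/2)\mathbf 1$, so $F(x)\ge\kappa t/2\ge\log(\kappa t)$. Otherwise write
$$x=\big(c+s\mathbf 1+(t-s')\mathbf e_1\big)+(s'-s)\mathbf 1 .$$
Superadditivity gives $F(x)\ge\log(t/2)-b+(b+1)\ge\log t$. $\square$

Taking $c=0$, $s=0$ and $b=\log T$ shows that $\mathcal C_T$ is nonempty. When the best action observes itself, $V_T$ reduces to a linear program.

**Proposition 2.** Suppose $P_{11}\ge q$, and let $\ell_j=\log\min\{T,\,q_j/P_{1j}\}$. Then $|V_T-U_T|\le C$, where
$$U_T=\min\Big\{\langle\Delta,c\rangle:\ c\ge0,\ c_1=0,\ (P^\top c)_j\ge 2\ell_j/\Delta_j^2\ \text{ for all }j\ne1\Big\}.$$

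**Proof.** Let $c\in\mathcal C_T$. Its constraint at $t=e^{\ell_j}$, together with (1), gives $(P^\top c)_j\ge2\ell_j/\Delta_j^2-C$. If $\ell_j>0$, then $q_j>P_{1j}$, so $(P^\top\mathbf u)_j\ge q$. Hence $c+C\mathbf u$ is feasible for $U_T$.

Conversely, let $c$ be feasible for $U_T$, and let $w=P^\top(c+t\mathbf e_1)$ with $1\le t\le T$. Using $y\ge\log y$ when $\ell_j<\log T$,
$$\tfrac12\Delta_j^2w_j\ge\ell_j+\tfrac12\Delta_j^2tP_{1j}\ge\log t-C,\qquad \tfrac12\Delta_j^2w_1\ge t/C .$$
The function $yy'/(y+y')$ is increasing and at least $y-y^2/y'$. Apply this with $y=(\log t-C)_+$ and $y'=t/C$. Since $(\log t)^2/t$ is bounded, $F(c+t\mathbf e_1)\ge\log t-C$. Lemma 1 finishes the proof. $\square$

We call $2\ell_j/\Delta_j^2$ the *demand* of $j$. For a fixed graph with $P_{11}>0$, the ratio $U_T/\log T$ tends to the coefficient of Li et al.

**Lemma 3.** Every uniformly consistent algorithm satisfies $F(\mathbb EN(t))\ge(1-\epsilon)\log t-C$ for all $t\le T$.

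**Proof.** Fix a large integer $r$ and an action $j\ne1$, and let $w=P^\top\mathbb EN(t)$. For $\xi\in\{0,1/r,\dots,1\}$, let $\lambda$ agree with $\theta$ except that
$$\lambda_1=\theta_1-(1+\tfrac1r)\xi\Delta_j,\qquad\lambda_j=\theta_j+(1+\tfrac1r)(1-\xi)\Delta_j .$$
Under $\lambda$, action 1 has gap at least $\Delta_j/r$. By the chain rule, the divergence between the two laws of the first $t$ rounds is
$$\mathrm{KL}=\tfrac12(1+\tfrac1r)^2\Delta_j^2\big(w_1\xi^2+w_j(1-\xi)^2\big).$$
Choose $\xi$ by rounding $w_j/(w_1+w_j)$ toward the nearer endpoint of $[0,1]$. Neither $\xi$ nor $1-\xi$ grows by more than a factor $1+2/r$, so
$$\mathrm{KL}\le(1+\tfrac2r)^4\,\frac{\Delta_j^2}{2}\,\frac{w_1w_j}{w_1+w_j}.$$
The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ for every event $E$. With $E=\{N_1(t)<t/2\}$ it gives
$$\tfrac12e^{-\mathrm{KL}}\le\frac{2R_\theta(t;G)}{t\Delta_{\min}}+\frac{2rR_\lambda(t;G)}{t\Delta_j}\le Ct^{1/r-1}.$$
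The constant is uniform because $\lambda$ ranges over a finite set that does not depend on $G$ or $t$. Take logarithms, minimize over $j$, and choose $r$ with $(1+2/r)^{-4}(1-1/r)\ge1-\epsilon$. $\square$

**Theorem 4.** Every uniformly consistent algorithm, even one that knows $G$ and $T$, satisfies $R_\theta(T;G)\ge(1-\epsilon)V_T-C$.

**Proof.** Assume $\epsilon\le1/2$. Let $c_1=0$ and $c_i=\mathbb EN_i(T)/(1-\epsilon)$ for $i\ne1$. For $4\le t\le T$ put $t'=\lfloor(1-\epsilon)t\rfloor\ge t/4$. Then $\mathbb EN(t')\le(1-\epsilon)(c+t\mathbf e_1)$, so Lemma 3 gives $F(c+t\mathbf e_1)\ge\log t-C$. This is trivial for $t<4$. By Lemma 1, $c+C\mathbf u\in\mathcal C_T$. $\square$

### 3.2 Lower Bound for an Unknown Horizon

The next two theorems share a construction that turns a sequence of covering requests into one stationary graph. Fix integers $n\ge1$ and $L\ge3$. For an integer $\nu\to\infty$, let $t_k=\nu^{L^{2k}}$. Let $g=\sqrt{2L^{2n+1}}$. There are three kinds of actions.

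- A *target* has a level $k\in\{0,\dots,n\}$, gap $\sqrt2L^k$ and no outgoing edge.
- A *probe* has gap at least $g$, a sure self-loop and sure edges to some targets. Each target is seen by some probe.
- Action 1 has a sure self-loop and rare edges to the targets.

To reach exactly $K$ actions, add suboptimal actions with no outgoing edge that action 1 sees surely. Their demand is zero.

Every edge other than a loop ends at an action with no outgoing edge, so the two feedback models coincide. The graph lies in $\mathcal G_1$, and $\theta$ does not depend on $\nu$. For $T\le t_n$, each probe has demand at most $(\log\nu)/L$.

Consider a target $j$ of level $k$ with $P_{1j}=1/t_k$. Its demand is at most $\log\nu$. By Lemma 3 and (1), every uniformly consistent algorithm satisfies
$$\liminf_{\nu\to\infty}\ \frac1{\log\nu}\sum_{\text{probes }i\text{ that see }j}\mathbb EN_i(t_k)\ \ge\ 1.\tag{2}$$

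**Theorem 5.** Let $K\ge3$ and $n=\lfloor(K-1)/2\rfloor$. An anytime $\rho$-optimal algorithm, even with exact knowledge of $G$, has
$$\rho\ \ge\ e\,\frac{H_n-1}{H_n+1}=e-O(1/\log K).$$

**Proof.** Use one target of each level $k=1,\dots,n$, seen by action 1 with probability $1/t_k$. For $i\in[n]$, probe $i$ has gap $ig$ and sees targets $1,\dots,i$.

At horizon $t_k$, targets of level above $k$ have demand at most $(\log\nu)/L$. Playing probe $k$ for $\log\nu$ rounds and every probe for $(\log\nu)/L$ more rounds therefore meets all demands. By Proposition 2,
$$V_{t_k}\le gk(1+n^2/L)\log\nu+C .$$
Pass to a subsequence on which $\mathbb EN_i(t_k)/\log\nu\to x_i(k)$ for every probe $i$ and every $k$. The algorithm is anytime, so $y_{ik}:=x_i(k)-x_i(k-1)\ge0$, where $x_i(0)=0$. Put $\rho'=\rho(1+n^2/L)$. For every $s\in[n]$, (2) and $\rho$-optimality give
$$\sum_{k\le s\le i}y_{ik}\ge1,\qquad\sum_{k\le s}\sum_i i\,y_{ik}\le\rho's .$$
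Let $\tau_k=1/(e\max\{k-1,1\})$. Since $\log z\le z/e$, we have $\sum_{s=\max\{k,2\}}^i1/s\le i\tau_k$. Multiply the first inequality by $1/s$ and sum over $2\le s\le n$:
$$H_n-1\le\sum_k\tau_k\sum_i i\,y_{ik}\le\rho'\sum_k\tau_k\le\rho'\,\frac{H_n+1}{e}.$$
The middle step is summation by parts, using that $\tau_k$ is nonincreasing. Let $L\to\infty$. $\square$

### 3.3 Lower Bound for Truncated Probabilities

**Theorem 6.** For every $\alpha>0$, a $\rho$-optimal algorithm with truncated knowledge has $\rho\ge(1-o(1))\log K$, where the $o(1)$ depends only on $K$. This holds even if the algorithm knows $T$ and sees all live edges after each round.

**Proof.** Let $b=\lceil\sqrt{\log K}\rceil$ and $h=\lfloor\log_b(K/2^{b+1})\rfloor$. The probes are the $J=b^h$ leaves of a complete $b$-ary tree. Each has gap $g$.

Generate a random chain of sets of probes as follows. Start at the root with all its children alive. At each step, delete a uniformly random living child. When one child remains, move to it and declare its children alive. Let $A_k$ be the set of leaves surviving $k$ deletions. The process ends after $n=h(b-1)$ steps, with $|A_n|=1$.

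Create a target of level $k$ for every possible value of $A_k$, seen by exactly the probes in that set. There are at most $2^bJ$ targets, so at most $K$ actions are used.

The chain determines only the probabilities of the edges leaving action 1. Target $A_k$ gets probability $1/t_k$, and every other target of level $k\ge1$ gets probability $t_{k-1}^{-L}$. Take $L>\alpha$ and $T=t_n$.

Targets outside the chain have demand at most $(\log\nu)/L$. The probe in $A_n$ sees every target in the chain. Hence, for every chain,
$$V_T\le g(1+J/L)\log\nu+C.\tag{3}$$

Take two chains that agree through $A_k$. Their graphs differ only in edges of probability at most $t_k^{-L}$, which are truncated in all rounds up to $t_k$. The two runs can be coupled to agree through round $t_k$, except with probability $2Kt_k^{1-L}$. Their expected play counts at that time thus differ by at most $2Kt_k^{2-L}$, which tends to zero.

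Pass to a subsequence on which $\mathbb EN_i(t_k)/\log\nu\to x_i(k)$ for all chains, probes and $k$. Then $x(k)$ depends only on $A_0,\dots,A_k$ and is nondecreasing in $k$. By (2), it has mass at least 1 on $A_k$.

When $r$ children are alive, the next deletion therefore removes expected $x(k)$-mass at least $1/r$. The deleted sets are disjoint. Averaging over the chain gives $\mathbb E|x(n)|\ge h(H_b-1)$.

On the other hand, (3) gives $|x(n)|\le\rho(1+J/L)$ for every chain. Letting $L\to\infty$ yields
$$\rho\ge h(H_b-1)\ge h(\log b-1)=(1-o(1))\log K.\qquad\square$$

## 4 Algorithm and Analysis

One scheme, with three planning rules, matches the three lower bounds. Its division into exploitation, forced exploration and planned exploration follows Wu et al. (2015) and Li et al. (2020). Its test is the Gaussian likelihood-ratio statistic used by Garivier and Kaufmann (2016).

At the start of a round, $m_j$ is the number of observations of $j$, and $\hat\theta_j$ is their mean. The fraction of the plays of $i$ that revealed $j$ is $\bar P_{ij}$. Empty averages are zero. Let $\hat\imath$ be an empirical best action, and let $\hat\Delta$ be the empirical gaps. Put
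$$f(t)=\log t+5\log\log(t+2),\qquad\beta(t)=\exp\sqrt{\log t}.$$

**Algorithm 1.** Start with $n=\phi=0$ and $x=0\in\mathbb R^K$. In round $t$, execute the first step that applies.

1. *Exploitation.* If $Z_{\hat\theta}(m)\ge f(t)$ or $n\ge\beta(t)$, play $\hat\imath$.
2. *Forced round.* If $\phi\le\sqrt n$ or $\hat\imath$ is not unique, play action $1+(\phi\bmod K)$. Increase $\phi$ and $n$ by one.
3. *Planned round.* Compute a plan $y\ge0$ with $y_{\hat\imath}=0$, and draw the action from $\pi=y/|y|$. Add $\pi$ to $x$, and increase $n$ by one.

The proofs for this section are in Appendix A.

### 4.1 Known Horizon

Given $B$ and $\Lambda$, obtain $\hat P$ by clipping each $\bar P_{ij}$ to $[B_{ij},\Lambda B_{ij}]$. Define $\hat{\mathcal C}_T$ and $\hat V_T$ from $(\hat\theta,\hat P)$, with $\hat\imath$ in the role of action 1. Choose a minimizer $\hat c$ for $\hat V_T$, and use the plan
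$$y=\hat c+\big(1+n^{-1/10}|\hat c|\big)(\mathbf 1-\mathbf e_{\hat\imath}).\tag{4}$$

**Theorem 7.** With this rule, Algorithm 1 is $1$-optimal for every $\Lambda\ge1$.

The minimizer need not be unique. The proof uses only that an average of feasible vectors is feasible.

### 4.2 Unknown Horizon

The learner now plans for the longest horizon that its past spending could have paid for. Let
$$\hat T=\sup\{T'\in\mathbb N:\hat V_{T'}\le\langle\hat\Delta,x\rangle\},$$
which is well defined because $\hat V_1=0$. Choose $\hat c\in\bigcap_{T'\le\hat T}\hat{\mathcal C}_{T'}$ with $\langle\hat\Delta,\hat c\rangle\le\langle\hat\Delta,x\rangle$. When $\hat T=\infty$, such a point exists by compactness. Use the plan (4).

**Theorem 8.** With this rule, Algorithm 1 is anytime and $e$-optimal for every $\Lambda\ge1$.

The idea is that, once the spending $v$ exceeds $V_T$, a further $dv$ buys a fraction $dv/v$ of a feasible vector. These fractions add up to one at $v=eV_T$.

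### 4.3 Unknown Graph

Let $(j,z)$ attain the minimum defining $Z_{\hat\theta}(m)$. Define $D\in\mathbb R_+^K$ by
$$D_{\hat\imath}=\tfrac12(\hat\theta_{\hat\imath}-z)^2,\qquad D_j=\tfrac12(z-\hat\theta_j)^2,\qquad D_k=0\ \text{ otherwise}.\tag{5}$$
Then $\hat I=\bar PD$ estimates the evidence that each action provides against the most plausible alternative. With $\gamma=1/\log(eK)$ and $0/0=0$, use the plan
$$y_i=\frac{\omega_i}{\hat\Delta_i},\qquad\omega_i=\frac{x_i\hat I_i}{\sum_{k\ne\hat\imath}x_k\hat I_k}+\frac\gamma K\qquad(i\ne\hat\imath).$$

**Theorem 9.** With this rule, Algorithm 1 needs neither $T$ nor any knowledge of $G$. It is $\rho_K$-optimal, where $\rho_K$ is the root larger than 1 of
$$r=1+(1+\gamma)\log(8Kr/\gamma).$$
In particular, $\rho_K=\log K+2\log\log K+O(1)$.

### 4.4 Discussions

Cascade probabilities are #P-hard to compute, which leads Li et al. to use truncated Monte Carlo estimates. Theorem 6 shows that truncation at any polynomial threshold can cost as much, to leading order, as knowing nothing.

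A crude multiplicative estimate avoids this loss. Let $B_{ij}$ be the probability of the most likely nonempty path from $i$ to $j$, found by a shortest-path computation with lengths $-\log p_{ij}$. A union bound gives $B\le P\le2^{K^2}B$, so Theorems 7 and 8 apply. The learner can estimate the large probabilities online. For the small ones it needs the order of magnitude in advance, because it cannot measure a rate $p$ before time $1/p$, when the corresponding exploration has already been paid for.

The ratios are worst-case statements. Our hard instances have rare edges on widely separated scales, and we have not optimized the dependence of $C$ on $K$, $q$ and the gaps.

## 5 Conclusion and Future Work

Rare observations end the need to explore different actions at different times. Exploration that is cheapest for one horizon can then be wasted for another. This costs a factor $e$ when the horizon is hidden, and a factor $(1+o(1))\ln K$ when the probabilities are hidden. The exact ratios for fixed $K$ remain open. It would also be interesting to know whether the losses vanish for cascades on undirected graphs.

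## A Proofs of the Upper Bounds

Let $\bar N$ be the sum, over past rounds, of the conditional distributions of the actions played. By induction, $\phi\ge\sqrt n$ at all times. So every action has been forced at least $\lfloor\sqrt n/K\rfloor$ times.

Put $\zeta_n=n^{-1/5}$. Let $\mathcal B_n$ be the event that one of the following fails in some round that starts with counter value $n$:
$$\max_j|\hat\theta_j-\theta_j|\le\zeta_n,\qquad\max_{i,j}|\bar P_{ij}-P_{ij}|\le\zeta_n,\qquad P^\top\bar N\le(1+\zeta_n)^2m.\tag{6}$$
Let $W$ count the exploitation rounds that play a suboptimal action. Appendix B shows that $\mathbb P(\mathcal B_n)\le C\exp(-n^{1/10}/C)$ and $\mathbb EW\le C$, for every planning rule and with ties allowed. Hence
$$R_\theta(t;G)\le\Delta_{\max}\big(\mathbb EW+\beta(t)+1\big),$$
which proves uniform consistency.

**Late rounds.** Now let the best action be unique, and consider rounds up to $T$. Fix $a=1+\epsilon\le\sqrt2$ and a sufficiently large constant $C_0$. Let $n_0$ be the least integer at least $\max\{C_0,4W\}$ such that no $\mathcal B_n$ with $n\ge n_0$ occurs. Then $\mathbb En_0\le C$. The arguments below are pathwise, so $n_0$ need not be a stopping time.

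Call a planned round *late* if $n\ge n_0$. In a late round $t$ we have $t>n\ge C_0$ and $\hat\imath=1$. Moreover,
$$a^{-1}\Delta\le\hat\Delta\le a\Delta,\qquad a^{-1}Z_\theta\le Z_{\hat\theta}\le aZ_\theta,\qquad P^\top\bar N\le am .$$
Since $n<\beta(t)$ and $W\le t/4$, at least $t/2$ earlier rounds exploited action 1. Therefore
$$\bar N\ge x+\lfloor\sqrt n/K\rfloor\mathbf 1+(t/2)\mathbf e_1.\tag{7}$$

**Reduction to planned rounds.** Let $v=\langle\Delta,x\rangle$, with final value $v_{\rm end}$. The planned rounds contribute exactly $\mathbb Ev_{\rm end}$ to the regret. The final counters satisfy
$$\phi\le n_0+\sqrt n+1,\qquad n\le\phi+n_0+v_{\rm end}/\Delta_{\min}.$$
These imply $\Delta_{\max}\phi\le\epsilon v_{\rm end}+Cn_0$, so
$$R_\theta(T;G)\le a\,\mathbb Ev_{\rm end}+C.\tag{8}$$
As $a>1$ is arbitrary, it remains to bound $v_{\rm end}$. The next lemma says that every late round exhibits a violated covering constraint.

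**Lemma 10.** In a late round $t$, let $I=PD$, with $D$ as in (5). Then $I_1\le2af(t)/t$, and
$$\big\langle x+\lfloor\sqrt n/K\rfloor\mathbf 1,\ I\big\rangle<a^3\langle c,I\rangle\qquad\text{for every }c\in\mathcal C_T .$$

**Proof.** The test in step 1 failed, so
$$\langle\bar N,I\rangle\le a\langle m,D\rangle=aZ_{\hat\theta}(m)<af(t).$$
With (7), this gives the first claim. For $c\in\mathcal C_T$ and $t'=t/(2a^3)$,
$$\langle c+t'\mathbf e_1,I\rangle\ge Z_{\hat\theta}\big(P^\top(c+t'\mathbf e_1)\big)\ge a^{-1}\log(\kappa t')\ge a^{-2}f(t),$$
where the last step uses $t\ge C_0$. Thus $a^3\langle c,I\rangle+(t/2)I_1>\langle\bar N,I\rangle$. Apply (7) and cancel $(t/2)I_1$. $\square$

**Lemma 11.** Under either rule that uses the plan (4), the following hold.

(i) In every late round, $\hat V_T\le a^3V_T+C$ and $\langle\Delta,y\rangle\le a^2\langle\hat\Delta,\hat c\rangle+C$.

(ii) Let $\mathcal S$ be a set of late rounds in each of which $\hat c\in\hat{\mathcal C}_T$. If another late round follows all of them, their plans satisfy $\sum_{k\in\mathcal S}1/|y^{(k)}|<a^4$.

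**Proof.** We first compare the true and estimated programs in a late round. Both $P^\top\mathbf 1$ and $\hat P^\top\mathbf 1$ are at least $(q/2)\mathbf 1$, so $\kappa$ and its estimate $\hat\kappa$ are bounded below. Corresponding entries of $P$ and $\hat P$ differ by at most $\zeta_n$, and by at most a factor $\Lambda$.

Let $c\in\hat{\mathcal C}_T$ and $s=2a\zeta_n|c|/q$. Then
$$P^\top(ac+s\mathbf 1+t\mathbf e_1)\ge a\hat P^\top\Big(c+\frac t{a\Lambda}\mathbf e_1\Big).$$
Applying $Z_\theta$ gives $F(ac+s\mathbf 1+t\mathbf e_1)\ge\log t-\log(a\Lambda/\hat\kappa)$ for $t\le T$. For large $C_0$ we have $s\le n^{-1/10}|c|$. So Lemma 1 provides a constant $C_1$, independent of $C_0$, such that
$$c\in\hat{\mathcal C}_T\ \Longrightarrow\ ac+\big(C_1+n^{-1/10}|c|\big)\mathbf u\in\mathcal C_T.\tag{9}$$
The same argument proves (9) with $\mathcal C_T$ and $\hat{\mathcal C}_T$ exchanged.

For large $C_0$, we also have $n^{-1/10}|c|\langle\Delta,\mathbf u\rangle\le\epsilon\langle\Delta,c\rangle$ whenever $c\ge0$ and $c_1=0$. The exchanged form of (9), applied to a minimizer for $V_T$, now gives the first part of (i). The second part follows from (4).

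For (ii), let $\sigma$ denote the sum, and suppose $\sigma\ge a^4$. By (9), each $ay^{(k)}+C_1\mathbf u$ lies in $\mathcal C_T$. So does their average $c$ with weights proportional to $1/|y^{(k)}|$. In the later round, $c\le(a/\sigma)x+C_1\mathbf u$. Hence $a^3c\le x+\lfloor\sqrt n/K\rfloor\mathbf 1$ for large $C_0$, which contradicts Lemma 10. $\square$

**Proof of Theorem 7.** By Lemma 11(i), a late round increases $v$ by at most $(a^5V_T+C)/|y|$. Apply part (ii) to all late rounds but the last. This gives
$$v_{\rm end}\le a^9V_T+C+(n_0+1)\Delta_{\max}.$$
Now use (8). $\square$

**Proof of Theorem 8.** Let $v_0=a^4V_T+n_0\Delta_{\max}+C_2$, with $C_2$ a large constant. Consider the planned rounds that start with $v\ge v_0$. They are late, because $v\le n\Delta_{\max}$.

In each of them, Lemma 11(i) gives $\langle\hat\Delta,x\rangle\ge v/a\ge\hat V_T$, so $\hat c\in\hat{\mathcal C}_T$. It also gives $\langle\Delta,y\rangle\le a^3v+C\le a^4v$. If the round moves $v$ to $v^+$, then
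$$\frac1{|y|}=\frac{v^+-v}{\langle\Delta,y\rangle}\ge a^{-4}\log\frac{v^+}v .$$
Sum over all these rounds but the last, and apply Lemma 11(ii). The first of them starts with $v\le v_0+\Delta_{\max}$, so
$$v_{\rm end}\le\exp(a^8)(v_0+\Delta_{\max})+\Delta_{\max}.$$
This also holds if there are no such rounds. Now use (8). $\square$

**Proof of Theorem 9.** Let $c^*$ attain $V_T$. All sums below run over $i\ne1$.

A late round increases $v$ by $\delta=\langle\Delta,\pi\rangle\le a(1+\gamma)/|y|$. Hence
$$\Delta_i\pi_i\ge\frac{\omega_i}{a|y|}\ge\frac{\omega_i\,\delta}{a^2(1+\gamma)}.\tag{10}$$
Let $v_0=V_T+2n_0\Delta_{\max}+C_2$, and consider a planned round that starts with $v\ge v_0$. It is late, and at least half of $v$ was accumulated in late rounds. Since $\omega_i\ge\gamma/K$, (10) gives
$$\Delta_ix_i\ge\frac{\gamma v}{8K}\qquad(i\ne1).\tag{11}$$
In particular, $x_i\ge1/\epsilon$ when $C_2$ is large.

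Next we replace $I$ by $\hat I$ in Lemma 10. We have $|D|\ge\hat\Delta_j^2/4$ and $|I|\ge q|D|$. The first claim of Lemma 10 gives $I_1\le q|D|/2$ for large $C_0$. By (11),
$$\sum_ix_iI_i\ge\frac{\gamma q|D|v}{16K\Delta_{\max}}.$$
Replacing $I$ by $\hat I$ changes this sum by at most $\zeta_n|D|v/\Delta_{\min}$. Since $V_T\le v$, it changes $\langle c^*,I\rangle$ by no more than that. For large $C_0$, these errors are an arbitrarily small fraction of the sum. So the second claim of Lemma 10 yields
$$0<\sum_ix_i\hat I_i\le a^4\langle c^*,\hat I\rangle.\tag{12}$$

Consider the potential $\Phi=\sum_i\Delta_ic_i^*\log(\Delta_ix_i)$. Since $x_i\ge1/\epsilon$, we have $\log(1+\pi_i/x_i)\ge\pi_i/(ax_i)$. By (10) and (12), the round increases $\Phi$ by at least
$$\sum_i\frac{c_i^*\Delta_i\pi_i}{ax_i}\ge\frac{\delta}{a^3(1+\gamma)}\cdot\frac{\langle c^*,\hat I\rangle}{\sum_ix_i\hat I_i}\ge\frac{\delta}{a^7(1+\gamma)} .$$

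Let $v'\le v_0+\Delta_{\max}$ be the value of $v$ at the start of the first such round. By (11), the total later increase of $\Phi$ is at most $V_T\log\big(8Kv_{\rm end}/(\gamma v')\big)$. Since $V_T\le v'$, the ratio $r=v_{\rm end}/v'$ satisfies
$$r\le1+a^7(1+\gamma)\log(8Kr/\gamma).$$
Let $\rho_K(a)$ be the largest solution of this inequality. Then $v_{\rm end}\le\rho_K(a)(v_0+\Delta_{\max})$, which also holds if there is no such round. Finally, $\rho_K(a)\to\rho_K$ as $a\to1$, and (8) completes the proof. $\square$

## B Technical Lemmas

Both lemmas hold for every $\theta\in\mathbb R^K$ and every planning rule.

**Lemma 12.** $\mathbb P(\mathcal B_n)\le C\exp(-n^{1/10}/C)$.

**Proof.** Write $\zeta=\zeta_n$ and $k=\lfloor\sqrt n/K\rfloor$. We may assume $\zeta\le q/2$ and $k\ge1$.

The sets revealed by successive plays of an action are i.i.d., and each action has at least $k$ plays. By Hoeffding's inequality, the second bound in (6) fails with probability at most $2K^2\sum_{s\ge k}e^{-2s\zeta^2}$. Outside that event, $m_j\ge qk/2$ for all $j$.

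The successive observed rewards of an action are i.i.d. Gaussian. So the first bound in (6) adds at most $2K\sum_{s\ge qk/2}e^{-s\zeta^2/2}$ to the failure probability.

Finally, let $M=P^\top\bar N$. The process $\exp\big((1-e^{-\zeta})M_j-\zeta m_j\big)$ is a nonnegative supermartingale starting at 1. It ever exceeds $e^{\zeta^2qk/2}$ with probability at most $e^{-\zeta^2qk/2}$. Otherwise,
$$\frac{\zeta}{1+\zeta}M_j\le(1-e^{-\zeta})M_j\le(\zeta+\zeta^2)m_j,$$
which is the third bound. The claim follows because $k\zeta^2$ has order $n^{1/10}$. $\square$

**Lemma 13.** $\mathbb EW\le C$.

**Proof.** For large $t$, a wrong exploitation with $n\ge\beta(t)$ requires $\mathcal B_n$ for some $n\ge\beta(t)$. By Lemma 12, the probabilities of these events are summable in $t$.

Suppose instead that the test passes in round $t$ with a suboptimal leader $j$. Let action 1 be optimal, and put $X_k=m_k(\hat\theta_k-\theta_k)^2/2$. Then $m_1,m_j\ge1$, and the Cauchy–Schwarz inequality gives
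$$f(t)\le\frac{m_1m_j}{2(m_1+m_j)}(\hat\theta_j-\hat\theta_1)^2\le X_1+X_j .$$
We bound this event by the standard method of mixtures. For fixed $\xi_1,\xi_j$, the process
$$\prod_{k\in\{1,j\}}\exp\big(\xi_km_k(\hat\theta_k-\theta_k)-\xi_k^2m_k/2\big)$$
is a martingale of mean one. Averaging over independent $\xi_k\sim\mathcal N(0,\sigma_k^2)$ gives
$$\mathbb E\prod_{k\in\{1,j\}}(1+\sigma_k^2m_k)^{-1/2}\exp\Big(\frac{\sigma_k^2m_k}{1+\sigma_k^2m_k}X_k\Big)=1 .$$
Write $f=f(t)$. Fix integers $r_1,r_j\ge0$ and take $\sigma_k^2=f2^{-r_k}$. If $2^{r_k}\le m_k<2^{r_k+1}$ for both $k$, and $X_1+X_j\ge f$, then the product is at least $e^{f-1}/(1+2f)$. Markov's inequality and a union bound over $j,r_1,r_j$ bound the probability of a wrong pass in round $t$ by
$$K(1+\log_2t)^2(1+2f)e^{1-f}=O\Big(\frac K{t\log^2(t+2)}\Big).$$
This is summable in $t$. $\square$
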